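# The Exact Gardner Volume of Fully Connected Networks with Reciprocal Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the exponential rate of the probability that a fully connected network of $n$ neurons stores $\alpha n$ random patterns, when its couplings $J_{ij}$ and $J_{ji}$ are Gaussian with correlation $\rho$. For $\rho=0$ the neurons decouple, and the answer is Gardner's formula. The coupled problem goes back to Gardner, Gutfreund and Yekutieli, who treated strongly diluted networks by the replica method. We prove a formula for all $|\rho|<1$, all nonnegative margins and all $\alpha<2$. It consists of a Gaussian determinant and a one-site integral, evaluated at the unique solution of three scalar equations. The same formula gives the free energy for smooth convex losses at every load, including for exactly symmetric networks.

## I. INTRODUCTION

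A fully connected network of $n$ binary neurons is specified by a matrix $J\in\mathbb R^{n\times n}$ with zero diagonal. It stores the columns of $X\in\{\pm1\}^{n\times p}$ with margin $\kappa$ if all the *stabilities*
$$u_{i\mu}=\frac{X_{i\mu}}{\sqrt n}\sum_{j}J_{ij}X_{j\mu}\tag{1}$$
are at least $\kappa$. We take $X$ uniformly at random, with $p=\lfloor\alpha n\rfloor$. The pairs $(J_{ij},J_{ji})$, $i<j$, are independent centered Gaussians with covariance
$$K=\begin{bmatrix}1&\rho\\ \rho&1\end{bmatrix},\qquad -1<\rho\le1 .$$

The quantity studied here is the partition function
$$Z=\mathbb E_J\exp\Big(-\sum_{i,\mu}v(u_{i\mu})\Big).\tag{2}$$
The *hard loss* is $v=0$ on $[\kappa,\infty)$ and $v=\infty$ elsewhere. In this case $Z$ is the Gardner volume, i.e., the prior mass of the networks that fit the data. A *smooth loss* is a nonnegative, nonincreasing, nonconstant convex function with Lipschitz derivative. For the logistic loss and $\rho=1$, $Z$ is the marginal pseudolikelihood of a Boltzmann machine.

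For $\rho=0$, (2) factors into $n$ perceptron problems. Gardner [1] predicted its rate, and proofs are given in [2], [3]. Any degree of reciprocity destroys the factorization. Gardner, Gutfreund and Yekutieli [4] asked for the volume as a function of the symmetry of $J$. They computed it by the replica method for connectivity of order $\ln n$, and relied on simulations for full connectivity. Theumann [5] studied connected networks, allowing biased patterns, and reached equations that were analyzed only in a tree approximation. The case of a single pattern is known, for the hard loss with $\rho=1$ [6] and for quadratic losses [7]. We know of no published exact formula for the fully connected problem with $p$ proportional to $n$.

We prove that $(np)^{-1}\ln Z$ converges to the expression (9) below. Proposition 1 covers smooth losses, all $\alpha>0$ and $-1<\rho\le 1$. Proposition 2 covers the hard loss for $|\rho|<1$. For the hard loss at $\rho=1$, we obtain the zero-temperature limit, which is an upper bound on the rate, and we do not prove the matching lower bound.

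The formula resembles the non-rigorous adaptive TAP and replica formulas for rotationally invariant data [8], [9]. The difficulty in our model is that $X$ supplies both the inputs and the labels of $np$ constraints. We use graph matrices [10] and the Fourier analysis of iterations in [11]. Related methods appear in ellipsoid fitting [12] and in message passing with semirandom matrices [13]. Uniqueness for the scalar equations comes from the variance inequality behind the B-theorem [14].

Section II collects the tools. Section III computes the determinant and states the formula, and Section IV analyzes its equations. Section V constructs the limit of the covariance operator. The two propositions are proved in Sections VI and VII. Section VIII gives examples.

## II. Notation and preliminaries

A *site* is a pair $s=(i,\mu)$, and $N=np$. We write $|\cdot|$ for Euclidean, Frobenius and $L^2$ norms, $\|\cdot\|$ for operator norms, and $\circ$ for the entrywise product. The variables $z,z'$ are independent standard Gaussians. "Whp" means with probability tending to one. We use five standard facts.

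**(F1)** [15] The norm $\|X\|/\sqrt n$ has bounded moments and tends to $1+\sqrt\alpha$. The spectral distribution of $W=XX^\top/n$ converges, with its moments, to a Marchenko–Pastur law. Let $w,w'$ be independent with this law. Then $g(x)=\mathbb E(1+xw)^{-1}$ is the positive root of
$$1-g=\frac{\alpha xg}{1+xg}.\tag{3}$$

**(F2)** [16] On polynomials of bounded degree in independent Gaussian and Bernoulli variables with fixed parameters, all $L^k$ norms, $2\le k<\infty$, are equivalent.

**(F3)** [17] Suppose that $U$ is $(1/\tau)$-strongly convex. Under the density proportional to $e^{-U}$, we have $\operatorname{Var}f\le\tau\mathbb E|\nabla f|^2$, and centered unit linear forms are sub-Gaussian with parameter $\tau$. If $\nabla U$ is $L$-Lipschitz, their variance is at least $1/L$ by the Cramér–Rao bound.

**(F4)** [18] Suppose that $U$ is 1-strongly convex on $\mathbb R^d$ with $L$-Lipschitz gradient, and let $\vartheta\le1/L$. Consider the Langevin chain $\xi_{k+1}=\xi_k-\vartheta\nabla U(\xi_k)+\sqrt{2\vartheta}\,\mathcal N(0,I)$. Its Wasserstein-2 distance $\mathsf d_k$ from the density proportional to $e^{-U}$ satisfies $\mathsf d_k\le(1-\vartheta)^k\mathsf d_0+2L\sqrt{\vartheta d}$.

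**(F5)** Let $\sqrt n\,P$ be a $p\times(n-1)$ matrix of independent signs. With probability $1-e^{-\Omega(n)}$, every $e\in\mathbb R^p$ admits an $x$ with $|x|\le C_0|e|$ and $|Px-e|_\infty\le C_0|e|/\sqrt n$.

By duality, (F5) follows from $|y|\le C_0(|P^\top y|+|y|_1/\sqrt n)$. To obtain this inequality, apply the restricted isometry property [19] to the $cn$ largest entries of $y$, for a small constant $c$. The remaining entries have norm at most $|y|_1/\sqrt{cn}$, and $\|P\|=O(1)$.

The next lemma is proved as in [14].

**Lemma 1.** Let $u$ have density proportional to $\exp(-v(u)-(u-h)^2/2\tau)$, where $v$ is zero or a loss as above. Let $\bar u$ and $V$ be its mean and variance. The covariance matrix of $\big(u,\tfrac12(u-\bar u)^2\big)$ is at most $\operatorname{diag}(\tau,\tau V/2)$.

*Proof.* By approximation, assume that the potential $U$ is smooth with bounded $U''\ge1/\tau$. For quadratic $f$, let $\phi$ be the solution of polynomial growth of $U'\phi-\phi'=f-\mathbb Ef$. Integration by parts gives $\operatorname{Var}f=\mathbb Ef'\phi=\mathbb E\phi'^2+\mathbb EU''\phi^2$. By (F3),
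$$\operatorname{Var}f\le2\mathbb Ef'\phi-\frac{2\operatorname{Var}\phi+(\mathbb E\phi)^2}{\tau}\le\tau(\mathbb Ef')^2+\frac\tau2\operatorname{Var}f' .\qquad\Box$$

## III. The determinant and the formula

Given $X$, write $u=B\xi$, where $\xi$ is a standard Gaussian vector of dimension $d\le n^2$ that generates $J$. The covariance operator $\mathbf C=BB^\top$ acts on $f\in\mathbb R^{n\times p}$ by
$$X\circ\mathbf Cf=\tfrac1n\operatorname{offdiag}\big(YX^\top+\rho XY^\top\big)X,\qquad Y=X\circ f .\tag{4}$$
Its diagonal entries equal $1-1/n$. Moreover $\|\mathbf C\|\le2\|X\|^2/n$, which is at most $\Lambda=2(2+\sqrt\alpha)^2$ whp.

Let $T(Y)$ be the right side of (4) with the diagonal retained. Then $T=\mathcal S\mathcal K\mathcal S^*$, where $\mathcal S(M)=MX/\sqrt n$ and $\mathcal K(M)=M+\rho M^\top$. A determinant over sites can therefore be exchanged for one over couplings:
$$\det(I+\chi T)=\det(I+\chi\mathcal K\mathcal S^*\mathcal S).$$
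For one pattern, an exchange of this kind is derived in [7] by normal factor graph duality. In an eigenbasis of $W$, the operator $\mathcal K\mathcal S^*\mathcal S$ acts on each pair $(M_{kl},M_{lk})$, $k<l$, as $K\operatorname{diag}(w_l,w_k)$. Hence the spectral distribution of $T$ has a limit $\nu$, and
$$D(\chi):=\int\ln(1+\chi\lambda)\,d\nu=\frac1{2\alpha}\mathbb E\ln\big[(1+\chi w)(1+\chi w')-\rho^2\chi^2ww'\big].\tag{5}$$

Let $\nu_1$ be the limiting spectral distribution of $(1+\rho)X^\top X/n$. Both $\nu$ and $\nu_1$ are supported in $[0,\Lambda]$. With a dot denoting $d/d\chi$, define for $\chi\ge0$
$$\tau=\frac{\dot D}{1-\chi\dot D},\quad\tau_1=(1+\rho)\,g\big((1+\rho)\chi\big),\quad\sigma=\tau_1-\tau,\quad a=\frac\chi{1+\chi\tau}.\tag{6}$$
Direct computation gives
$$\int\frac{\lambda\,d\nu}{1+\chi\lambda}=\frac\tau{1+\chi\tau},\qquad-\dot\tau=(1+\chi\tau)^2\operatorname{Var}_\nu\frac\lambda{1+\chi\lambda}.\tag{7}$$
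By (3), the same identities hold for $(\nu_1,\tau_1)$. In particular, $\tau,\tau_1>0$, $\dot\tau\le0$ and $\dot\tau_1<0$.

The one-site integral is
$$A(h,\tau)=\ln\mathbb E_{z'}\exp\big(-v(h+\sqrt\tau z')\big),$$
and primes on $A$ denote derivatives in $h$. The function $A$ is analytic and concave in $h$, with $A\le0$ and $A'>0$. Thus $A''<0$ except at isolated points. Its derivatives are polynomials in $1/\tau$ and the moments of $u-h$ under the law of Lemma 1. By (F3), they grow at most polynomially in $h$.

Put $h=\sigma\omega+\sqrt q\,z$. For $t\in(0,1]$, consider the following equations in $(\omega,q,\chi)\in\mathbb R\times[0,\infty)^2$:
$$\omega=t\,\mathbb EA',\qquad a=-t\,\mathbb EA'',\qquad\dot a\,q=-\dot\tau\,t\,\mathbb E[A'^2]-\dot\sigma\,\omega^2.\tag{8}$$
Since $2\partial_\tau A=A''+A'^2$, every solution is a stationary point of
$$\boxed{\ \Phi_t=t\,\mathbb EA(\sigma\omega+\sqrt q\,z,\tau)+\tfrac12\big[aq-\sigma\omega^2+\ln(1+\chi\tau)-D(\chi)\big].\ }\tag{9}$$
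We will show that $N^{-1}\ln Z$ tends to $\Phi_1$, evaluated at the solution for $t=1$. The parameter $t$ will be the fraction of sites at which the loss is applied.

## IV. The scalar equations

Fix a solution of (8), for a smooth or a hard loss. Let $\varepsilon$ be Bernoulli($t$) and independent of $z$, and put $y=\varepsilon A'(h,\tau)$. The law of Lemma 1 with loss $\varepsilon v$ has mean $\bar u=h+\tau y$ and variance $V=\tau+\varepsilon\tau^2A''$.

Let $b$ be the component of $y$ orthogonal to $1$ and $z$. The first two equations in (8) give
$$y=\omega-a\sqrt q\,z+b,\qquad\bar u=\tau_1\omega+(1-a\tau)\sqrt q\,z+\tau b,\qquad\mathbb EV=\dot D.\tag{10}$$
As $\dot a+a^2\dot\tau=(1-a\tau)^2$, the third equation is then equivalent to
$$(1-a\tau)^2q=-\dot\tau_1\omega^2-\dot\tau\,\mathbb Eb^2.\tag{11}$$
Since $\omega>0$, (11) gives $q>0$. It follows that $a>0$ and $\chi>0$.

In $L^2(\nu_1)\oplus L^2(\nu\otimes\mathbb P)$, define
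$$\Upsilon=\Big(\frac{1+\chi\tau_1}{1+\chi\lambda}\,\omega,\ \frac{1+\chi\tau}{1+\chi\lambda}\,b\Big)=(\omega,b)+R .$$
By (7) and (11), both components of $R$ average to zero over $\lambda$, and
$$\lambda\Upsilon=(\tau_1\omega,\tau b)-R/\chi,\qquad|R|=a\sqrt q .\tag{12}$$
Compare this with (10), noting that $1-a\tau=a/\chi$. We get $\mathbb Ey\bar u=\langle\Upsilon,\lambda\Upsilon\rangle$ and $\mathbb E\bar u^2=|\lambda\Upsilon|^2$. Therefore
$$\tau_1^2\omega^2+(1-a\tau)^2q\le\mathbb E\bar u^2\le\Lambda\,\mathbb Ey\bar u.\tag{13}$$

**Lemma 2.**

(a) The Jacobian of (8) is nonsingular at every solution.

(b) Every solution satisfies $D(\chi)+\mathbb Ey\bar u\le1-2\Phi_t$.

(c) For a smooth loss, (8) has at most one solution. If it has one for some $t$, it has one for all $t\in(0,1]$. This solution is $O(\sqrt t)$, and along it $\Phi_1=\int_0^1\mathbb EA\,dt$.

*Proof.* (a) Let $\delta$ denote differentiation along a kernel vector of the Jacobian, with $z$ and $\varepsilon$ fixed. Then (10) and (12) may be differentiated, which gives
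$$\mathbb E[\delta y\,\delta\bar u]=\langle\delta\Upsilon,\lambda\,\delta\Upsilon\rangle+\frac{|\delta R|^2-(\delta|R|)^2}\chi\ge0.\tag{14}$$

Let $M\preceq\Delta=\operatorname{diag}(\tau,\tau V/2)$ be the matrices in Lemma 1. Up to a constant, the variation of the one-site log-density is $x_1u+\frac12x_2(u-\bar u)^2$, where $x_1=(\delta h+y\,\delta\tau)/\tau$ and $x_2=\delta\tau/\tau^2$. Hence $Mx=(\delta\bar u,\delta V/2)$ and $\delta y=\delta\bar u/\tau-x_1$. The inequality $M\Delta^{-1}M\preceq M$, applied to $x$, reads
$$\delta y\,\delta\bar u+\frac{(\delta V)^2}{2\tau V}-\frac{\delta\tau\,\delta V}{2\tau^2}\le0 .$$
Take expectations, and use $\mathbb E[(\delta V)^2/V]\ge(\delta\dot D)^2/\dot D$. This gives
$$\mathbb E[\delta y\,\delta\bar u]+\frac{\delta\dot D\ \delta(\dot D/\tau)}{2\dot D}\le0.\tag{15}$$

Both $\dot D$ and $\dot D/\tau=\int(1+\chi\lambda)^{-1}d\nu$ have negative derivatives in $\chi$. So (14) and (15) force $\delta\chi=0$ and $\mathbb E[\delta y\,\delta\bar u]=0$. The last expectation now equals $\mathbb E[\varepsilon A''V(\delta h)^2]/\tau$, so $\delta h=0$. Thus $\delta q=0$ and $\delta\omega=\mathbb E\delta y=0$.

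(b) As $v\ge0$, the quantity $-\varepsilon A$ is at least the relative entropy of the one-site law with respect to $\mathcal N(h,\tau)$. This in turn is at least the relative entropy of $\mathcal N(\bar u,V)$. Jensen's inequality and $\mathbb EV=\tau/(1+\chi\tau)$ give
$$2t\,\mathbb EA\le-\tau\mathbb Ey^2+a\tau-\ln(1+\chi\tau).$$
Insert this in (9), and use $a\tau<1$ and $\mathbb Ey\bar u=\tau\mathbb Ey^2+\sigma\omega^2-aq$.

(c) Let $v'$ be $\beta$-Lipschitz. By (F3), $-A''\le\beta/(1+\beta\tau)$, so (8) gives $\chi\le t\beta$. Integration by parts under the one-site law, together with $-uv'(u)\le v(0)$, gives
$$y\bar u=-\varepsilon\,\mathbb E_u[uv'(u)]+1-V/\tau\le\varepsilon(v(0)+1).$$
By (13), $\omega^2$ and $q$ are $O(t)$.

The solutions over any interval $[t_0,1]$ thus form a compact set. By (a) and the implicit function theorem, their number is constant in $t$, and they are $C^1$ in $t$. For small $t$ they lie near the origin. The Jacobian at the origin for $t=0$ is a permutation matrix, so for small $t$ there is at most one solution. Finally, stationarity gives $d\Phi_t/dt=\mathbb EA$, and $\Phi_t\to0$ as $t\to0$. $\Box$

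## V. The Fourier expansion of the covariance operator

Fix $t\in(0,1)$. Let $\varepsilon_s$ be independent Bernoulli($t$) variables, and let $J^1,J^2,\dots$ be independent copies of $J$. A *slot* is either a site $s$, carrying $(X_s,\varepsilon_s)$, or a pair of neurons, carrying $(J^k_{ij},J^k_{ji})_{k\ge1}$. Different slots are independent.

A *shape* $\gamma$ is a finite simple graph with neuron vertices, pattern vertices and two ordered roots. No two pattern vertices are adjacent. Each edge is labelled by a centered polynomial in the variables of a slot of the corresponding kind, and edges between neurons are oriented. If $\gamma$ has $r$ non-root vertices, put
$$M_\gamma[k,l]=n^{-r/2}\sum\prod_{\text{edges}}\text{label}.$$
The sum is over injective assignments of indices to vertices that give the roots the indices $k$ and $l$.

Two terms of such a sum are orthogonal unless they use the same slots. With (F2), this gives the *counting rule*: a sum over $r$ vertices, none of them isolated, is $O(n^{r/2})$ in every $L^k$.

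A matrix $E$ is *negligible* if its entries are polynomials of bounded degree and $\mathbb E|E|^2=O(n)$. We write $\approx$ for equality up to a negligible matrix. All our matrices are equivariant under permutations of neurons and of patterns, so a negligible $n\times p$ matrix has entries $O(n^{-1/2})$ in every $L^k$. By (F1) and (F2), negligibility is preserved under multiplication by $X/\sqrt n$ or $X^\top/\sqrt n$. For $n\times p$ matrices, it is also preserved under entrywise multiplication by the matrices below.

To attach a *tail* to a root, attach a path with labels $X$ and move the root to its far end. We define two families of shapes recursively. In both, the first root is a neuron and the second is a pattern.

- A *strand* is a path of odd length at least 3 with labels $X$, or an edge labelled $J^k$ with tails, or a block or transposed block with tails that are not both empty.
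- A *block* consists of $k\ge0$ strands glued at their roots, and an edge between the roots labelled $X^{k+1}(\varepsilon-t)^j$. Here $j\in\{0,1\}$ and $(j,k)\ne(0,0),(0,1)$. The edge is omitted if its label equals 1.

By induction, the roots of a strand are not adjacent, and deleting them leaves a connected graph adjacent to both.

**Lemma 3.** (a) Let $\gamma$ be a path with labels $X$, or an edge $J^k$, a block or a transposed block with possibly empty tails. Multiplying $M_\gamma$ on one side by $X/\sqrt n$ or $X^\top/\sqrt n$ gives $M_{\gamma^+}+\theta M_{\gamma^-}$, up to a negligible matrix. Here $\gamma^\pm$ has the tail on that side lengthened or shortened by one, and the second term is absent if the tail is empty. The constant $\theta$ is 1 for a neuron root and $\alpha$ for a pattern root. A path counts as a tail, and the path of length zero stands for $\sqrt nI$.

(b) There is a covariance kernel $\langle\gamma,\gamma'\rangle$ on strands with the following property. If $\Gamma$ is glued from strands $\gamma_1,\dots,\gamma_k$, and $\gamma$ is a strand, then
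$$M_\gamma\circ M_\Gamma\approx M_{\gamma\cup\Gamma}+\sum_l\langle\gamma,\gamma_l\rangle M_{\Gamma\setminus\gamma_l}.$$

*Proof.* (a) The product has normalization $n^{-(r+1)/2}$, and the old root is now summed. Terms in which the new index is distinct from all the others give $M_{\gamma^+}$.

If the new index equals that of a non-root vertex, only $r$ vertices are summed. Split the one modified label into its mean and its centered part. By the counting rule, the result is negligible unless the old root becomes isolated. This requires that it had a single edge, whose label is correlated with $X$. In our families this happens only at the end of a nonempty tail. Summing the isolated vertex then gives $\theta M_{\gamma^-}$.

If the new index equals that of the other root, we obtain a diagonal matrix. Its entries are $O(1)$, unless $\gamma$ is the single edge $X$, in which case we obtain $\theta\sqrt nI$.

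(b) Classify the terms of the product by the partial matching of non-root vertices that receive equal indices. Split the labels of doubled edges into means and centered parts. Unmatched vertices are never isolated. If $m$ pairs are matched and $m'$ of them become isolated, the contribution is $O(n^{-(m-m')/2})$.

Only $m=m'$ survives. In that case all edges at matched vertices are doubled and replaced by their means. By connectedness, the matching is empty or is an isomorphism of $\gamma$ onto some $\gamma_l$. The total coefficient of these isomorphisms is $\langle\gamma,\gamma_l\rangle=\lim\mathbb E\,M_\gamma[s]M_{\gamma_l}[s]$. $\Box$

Let $(\zeta_\gamma)$ be a centered Gaussian family with this covariance, and let $\varepsilon$ be an independent Bernoulli($t$) variable. Their $L^2$ space decomposes as
$$\mathcal H=\mathbb R\oplus\mathcal G\oplus\mathcal B,$$
where $\mathcal G$ is the closed span of the $\zeta_\gamma$ and $\mathcal B$ is the orthogonal complement of $\mathbb R\oplus\mathcal G$. For a polynomial $f\in\mathcal H$, let $f_n$ be the $n\times p$ matrix obtained by substituting $\varepsilon_s$ for $\varepsilon$ and $X_sM_\gamma[s]$ for $\zeta_\gamma$.

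Lemma 3(b) is the recursion for Wick products. Hence, if $f=(\varepsilon-t)^j\,{:}\zeta_{\gamma_1}\cdots\zeta_{\gamma_k}{:}$, then $X\circ f_n$ is, up to a negligible matrix,

- $X$, if $(j,k)=(0,0)$;
- the matrix of a strand, if $(j,k)=(0,1)$;
- the matrix of a block, in all other cases.

The monomials of the last kind span $\mathcal B$. For nonconstant monomials, the pattern root in $f_n$ is not isolated. The counting rule thus gives, for every polynomial $f$,
$$\sum_\mu\big(f_n[i,\mu]-\mathbb Ef\big)=O(\sqrt n).\tag{16}$$
Apply the method of moments to $(\varepsilon,\zeta)$. For every finite tuple $f$ of polynomials and every continuous $\phi$ of polynomial growth,
$$N^{-1}\sum_s\phi(f_n[s])\to\mathbb E\phi(f)\quad\text{in probability}.\tag{17}$$

**Lemma 4.** There is a self-adjoint operator $0\preceq\mathcal C\preceq\Lambda$ on $\mathcal H$ with $\mathbf Cf_n\approx(\mathcal Cf)_n$ for polynomials $f$. For continuous $\phi$ and $b\in\mathcal B$,
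$$\phi(\mathcal C)1-\int\phi\,d\nu_1\in\mathcal G,\qquad\phi(\mathcal C)b-\Big(\int\phi\,d\nu\Big)b\in\mathcal G.\tag{18}$$
The stabilities of $J^k$ correspond to a strand variable $\zeta^k$, and $\phi(\mathcal C)\zeta^k\in\mathcal G$.

*Proof.* By (4) and (16),
$$X\circ\mathbf Cf_n\approx T(X\circ f_n)-(1+\rho)\alpha(\mathbb Ef)X .$$
By Lemma 3(a), the right side is a combination of $X$, strands and blocks. This defines $\mathcal Cf$. By (17), $\mathcal C$ inherits symmetry, positivity and the norm bound from $\mathbf C$, so it is well defined and extends to $\mathcal H$. It suffices to treat $\phi(\lambda)=\lambda^m$. The claim about $\zeta^k$ holds because only its tails change.

Let $Y$ be the matrix of a block, and put $W'=X^\top X/n$. Then $T^m(Y)$ is a combination of terms
$$W^kYW'^l\qquad\text{and}\qquad W^kXY^\top XW'^l/n .$$
Terms of the second kind have odd tails, so they give only strands. Terms of the first kind give strands and a multiple of $Y$. No multiple of $X$ arises, so the diagonal correction vanishes at each step.

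Tails obey the same recursion as paths. The coefficient of $Y$ in a term of the first kind is therefore $\lim N^{-1}\operatorname{tr}W^k\operatorname{tr}W'^l$. This is also the normalized trace of that term as an operator on $\mathbb R^{n\times p}$. Terms of the second kind have trace $O(n)$. So the total coefficient of $Y$ is $\lim N^{-1}\operatorname{tr}T^m=\int\lambda^md\nu$.

Finally, $\mathcal C^m1$ corresponds to a matrix $f(W)X$ with $f$ a polynomial. This is a combination of paths, so $\mathcal C^m1\in\mathbb R\oplus\mathcal G$. On such matrices the inner product is $\mathbb E[wf_1f_2]/\alpha$, and $\mathcal C$ acts by $f\mapsto(1+\rho)(wf-\mathbb E[wf])$. Solving $(1+\chi\mathcal C)f=1$, with $x=(1+\rho)\chi$, gives
$$\langle1,f\rangle=\frac{1-g(x)}{\alpha xg(x)}=\frac1{1+\chi\tau_1}.$$
By (7), the spectral measure of $\mathcal C$ at $1$ is $\nu_1$. $\Box$

## VI. The cavity field and the free energy

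Let $v$ be a smooth loss. Let $Z_t$ be (2) with $v(u_s)$ replaced by $\varepsilon_sv(u_s)$, and let $\langle\cdot\rangle$ be the associated Gibbs average. Its potential in $\xi$ is 1-strongly convex, and its gradient is $(1+\beta\|\mathbf C\|)$-Lipschitz. Integration by parts gives
$$\langle|\xi|^2\rangle\le d+Nv(0),\qquad\langle u\rangle=\mathbf C\,\langle-\varepsilon\circ v'(u)\rangle.\tag{19}$$
The *cavity law* $\pi_s$ is the Gibbs law of $u_s$ when $\varepsilon_s$ is set to zero. Below, $s$ is a uniformly random site.

**Lemma 5.** For $t\in(0,1)$, the system (8) has a solution, and $\pi_s$ converges in distribution to the random measure $\mathcal N(\sigma\omega+\sqrt q\,z,\tau)$.

*Proof. Step 1: representation.* Say that $f\in\mathcal H$ *represents* a sequence of random matrices $U_n$ if there are polynomials $f^k\to f$ with
$$\lim_k\limsup_n\mathbb E\min\big(1,|U_n-f^k_n|/\sqrt N\big)=0 .$$
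By (17), normalized distances between represented sequences tend to the distances in $\mathcal H$, and their entries at $s$ converge jointly in law. In particular, a sequence that can be approximated arbitrarily well by represented sequences is represented by the limit of their representatives.

Representation is preserved by linear combinations and, by Lemma 4, by $\mathbf C$. It is also preserved by $U\mapsto\varepsilon\circ v'(U)$. To see this, use the Lipschitz property, approximate $\varepsilon v'(f^k)$ by a polynomial, and apply (17).

*Step 2: an invariant subspace.* Let $\mathcal G'$ be the smallest closed subspace of $\mathcal G$ that contains the $\mathcal G$-components of $\mathcal C^mf$, for all $m\ge0$ and each of the following $f$:

- the constant 1 and the variables $\zeta^k$;
- the $\mathcal B$-components of $\varepsilon\phi$, for $\phi\in L^2(\mathcal G')$.

Here $L^2(\mathcal G')$ denotes the square-integrable functions of the variables in $\mathcal G'$. The space $\mathcal G'$ is obtained by iterating these requirements and closing the increasing union. Put
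$$\mathcal V=\{m+\zeta+\varepsilon\phi:\ m\in\mathbb R,\ \zeta\in\mathcal G',\ \phi\in L^2(\mathcal G')\}.$$
This space is closed. The $\mathcal G$-component of $\varepsilon\phi$ lies in $\mathcal G'$. By Lemma 4 and minimality, $\mathcal V$ is therefore the closed span of the vectors $\mathcal C^mf$ above, and so it is invariant under $\mathcal C$. It is also invariant under $f\mapsto\varepsilon v'(f)$. On the event $\varepsilon=0$, its elements are jointly Gaussian.

*Step 3: the cavity law is Gaussian.* The stabilities of the Langevin chain started at zero satisfy
$$u^{k+1}=(1-\vartheta)u^k-\vartheta\,\mathbf C\big(\varepsilon\circ v'(u^k)\big)+\sqrt{2\vartheta}\,\zeta_n^{k+1}.$$
Each iterate is thus represented in $\mathcal V$. By (F4) and (19), for any accuracy $\epsilon_0$ there are a step size and a number of steps, independent of $n$, that whp bring the iterate within $\epsilon_0\sqrt N$ of a Gibbs sample in mean square.

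Run finitely many chains with disjoint sets of noise matrices. Conditionally on $\varepsilon_s=0$, their entries at $s$ are asymptotically jointly Gaussian. Weak limits of Gaussian laws are Gaussian. Hence every subsequential limit of a sequence of independent samples from $\pi_s$ is an exchangeable Gaussian sequence. Along such a subsequence, $\pi_s$ converges to $\mathcal N(m+\sqrt q\,z,\tau_*)$, for constants $m,q,\tau_*$. By (F3), $\tau_*>0$.

Averaging many chains approximates Gibbs means, since each $u_s$ has variance at most 1. So $\langle u\rangle$ and $\langle-\varepsilon\circ v'(u)\rangle$ are represented by elements $\bar u,y\in\mathcal V$. By (19), $\bar u=\mathcal Cy$.

Let $h_s$ be the mean of $\pi_s$. The Gibbs law of $u_s$ is $\pi_s$ reweighted by $e^{-\varepsilon_sv}$, and $\pi_s$ has uniformly sub-Gaussian tails about $h_s$. It follows that $h_s$ converges, jointly with all represented entries, to $h=\bar u-\tau_*y$, and that $y=\varepsilon A'(h,\tau_*)$.

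The variable $\varepsilon_s$ is independent of the family consisting of $h_s$ and all $X_sM_\gamma[s]$, because the roots of a strand are not adjacent. So $\varepsilon$ is independent of $(h,\mathcal G)$. On $\varepsilon=0$, $h=\bar u$ coincides with $m+\zeta$ for some $\zeta\in\mathcal G$. By independence, $h=m+\zeta$ everywhere, and $|\zeta|^2=q$.

*Step 4: the equations.* Put $\omega=t\mathbb EA'$ and $a=-t\mathbb EA''$, so that $0\le a\tau_*<1$. Gaussian integration by parts gives $y=\omega-a\zeta+b$ with $b\in\mathcal B$. Here $b\ne0$, because $y$ is correlated with $\varepsilon-t$.

Set $\chi=a/(1-a\tau_*)$. Then $y+\chi\bar u$ has no $\mathcal G$-component, and $\bar u=\mathcal Cy$ becomes
$$\bar u=\mathcal C(1+\chi\mathcal C)^{-1}\big[(\omega+\chi\mathbb E\bar u)+(1+\chi\tau_*)b\big].$$
We apply (18) and (7) to this identity.

- The $\mathcal B$-component of $\bar u$ is $\tau_*b$. Comparing $\mathcal B$-components gives $\tau_*=\tau(\chi)$.
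- Comparing means gives $\mathbb E\bar u=\tau_1\omega$, i.e., $m=\sigma\omega$.
- Comparing norms gives $|\bar u|^2=(\tau_1^2-\dot\tau_1)\omega^2+(\tau^2-\dot\tau)|b|^2$, which is (11).

Thus $(\omega,q,\chi)$ solves (8). By Lemma 2(c), the limit does not depend on the subsequence. $\Box$

**Proposition 1.** Let $v$ be a smooth loss, $\alpha>0$ and $-1<\rho\le1$. Then (8) with $t=1$ has a unique solution, and $N^{-1}\ln Z\to\Phi_1$ in $L^2$.

*Proof.* Existence and uniqueness follow from Lemmas 5 and 2(c). Put $F_n(t)=N^{-1}\mathbb E\ln Z_t$. Then $F_n(0)=0$ and
$$F_n'(t)=\mathbb E\ln\int e^{-v}\,d\pi_s .$$
By Jensen's inequality, the logarithm is $O(1+h_s^2)$.

By (19) and (F1), $|\langle u\rangle|^2/N$ has bounded moments, uniformly in $t$. Since $\langle u\rangle$ is represented, $\langle u_s\rangle$ is approximated in $L^2$ by polynomial entries with bounded fourth moments. So $\langle u_s\rangle^2$ is uniformly integrable. The variable $h_s$ is distributed as $\langle u_s\rangle$ given $\varepsilon_s=0$. Lemma 5 therefore gives $F_n'(t)\to\mathbb EA$, boundedly on $[0,t_0]$ for each $t_0<1$. Hence $F_n(t_0)\to\Phi_{t_0}$.

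By Jensen's inequality again,
$$0\le F_n(t_0)-F_n(1)\le(1-t_0)\,\mathbb E\int v\,d\pi_s .$$
The limit of the right side is $O(1-t_0)$, because the solution of (8) is bounded in $t$. Thus $F_n(1)\to\Phi_1$.

Removing pattern $\mu$ changes $\ln Z$ by at most $\sum_i\langle v(u_{i\mu})\rangle$, where the average is taken without that pattern. By independence and (19), this has second moment $O(n^2)$. The Efron–Stein inequality gives $\operatorname{Var}\ln Z=O(n^3)=o(N^2)$. $\Box$

## VII. The hard constraints

Let $F_\beta(\kappa)$ be the limit in Proposition 1 for $v(u)=\frac\beta2(\kappa-u)_+^2$. As $\beta\to\infty$, it decreases to a limit $F(\kappa)\in[-\infty,0]$.

**Lemma 6.** Let $-1<\rho\le1$ and $t=1$. If $F(\kappa)>-\infty$, then (8) has a unique solution for the hard loss, and $F(\kappa)=\Phi_1$. Otherwise it has no solution.

*Proof.* By dominated convergence, the functions in (8) and (9) tend to those of the hard loss, in $C^1$ on compact sets. If $F(\kappa)$ is finite, Lemma 2(b) and (13) bound first $\chi$ and then $\omega$ and $q$, uniformly in $\beta$. Every limit point solves the hard system.

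Conversely, any solution of the hard system is nonsingular by Lemma 2(a). It is therefore a limit of solutions for finite $\beta$. These are unique, so the hard solution is unique and $F(\kappa)=\Phi_1$. $\Box$

**Proposition 2.** Let $v$ be the hard loss, with $\kappa\ge0$ and $|\rho|<1$. If $\alpha<2$, then (8) with $t=1$ has a unique solution, and $N^{-1}\ln Z\to\Phi_1$ in probability. If $\alpha\ge2$, then $N^{-1}\ln Z\to-\infty$ in probability.

*Proof. Step 1: $F(\kappa)$ is finite exactly when $\alpha<2$.* Up to factors $e^{O(N)}$, the prior density lies between the product Gaussian densities with variances $1-|\rho|$ and $1+|\rho|$. After rescaling $\kappa$, we may thus assume that $\rho=0$. Then $\sigma=0$ and $\tau=1/(1+\alpha a)$.

Let $\psi(r)=-\frac d{dr}\ln\mathbb P(z\ge r)$, $x=\sqrt{q/\tau}$ and $k=\kappa/\sqrt\tau$. Using $\psi'(r)=\psi(r)(\psi(r)-r)$, the system reduces to
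$$x^2=\alpha\,\mathbb E[\psi(k+xz)^2],\qquad\tau=1-\alpha\,\mathbb E\psi'(k+xz)=\frac{1+\alpha k\,\mathbb E\psi(k+xz)}{1+x^2}.\tag{20}$$
We have $r_+<\psi(r)\le r_++1$. If $\alpha\ge2$, the first equation has no root. If $\alpha<2$, it has a root $x=O(1+k)$ for each $k\ge0$, and the resulting $\tau$ is bounded away from zero. This gives solutions for arbitrarily large $\kappa=k\sqrt\tau$. Lemma 6 and the monotonicity of $F$ prove the claim.

The hard partition function is at most the one for finite $\beta$, which gives the upper bounds. It remains to prove the lower bound for $\alpha<2$.

*Step 2: almost feasible networks.* Fix $r>0$, put $\kappa'=\kappa+r$, and let
$$S=\big\{J:\ |(\kappa'-u)_+|^2\le\vartheta^2N,\ |J|\le Ln\big\}.$$
The complement of $S$ contributes at most $e^{-\beta\vartheta^2N/2}+\mathbb P(|J|>Ln)$ to the partition function with parameters $(\beta,\kappa')$. Choose $L$ large, independently of $\vartheta$, and then $\beta$ large. By Proposition 1, whp
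$$\mathbb P_J(S)\ge\exp\big(NF(\kappa')-o(N)\big).\tag{21}$$

*Step 3: repair.* We claim that whp every $e\in\mathbb R^{n\times p}$ admits a zero-diagonal matrix $\Delta(e)$ whose stabilities are at least $e$, with $|\Delta(e)|=O(|e|)$.

Let $P_i$ map row $i$ of $J$ to its stabilities. Whp (F5) holds for all the $P_i$. Put
$$m_i=\min_x\ |(\kappa'-P_ix)_+|^2+\vartheta^2|x|^2 .$$
Removing one pattern changes $m_i$ by at most the squared violation of that pattern at the minimizer computed without it. This minimizer has squared norm at most $\kappa'^2p/\vartheta^2$, so the change has bounded moments. Burkholder's inequality gives $\mathbb E(m_i-\mathbb Em_i)^4=O(n^2)$. Hence whp all the $m_i$ are within $\vartheta^2n$ of their common mean.

Since $S$ is nonempty, the average of the $m_i$ is at most $\vartheta^2(p+L^2n)$. So every $m_i$ is $O(\vartheta^2n)$, with a constant independent of $\vartheta$. For small $\vartheta$, applying (F5) to the violation gives vectors $x_i$ with $|x_i|=O(\sqrt n)$ and $P_ix_i\ge\kappa'/2$.

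Given $e$, apply (F5) to its row $e_i$. Cover the remaining error by adding a multiple $O(|e_i|/\sqrt n)$ of $x_i$. This proves the claim.

*Step 4: translation.* For $J\in S$, round $(\kappa'-u)_+$ down to a matrix $e$ with entries in $r\mathbb Z$. The stabilities of $J+\Delta(e)$ are at least $\kappa$.

The entries of $e/r$ are nonnegative integers with sum at most $\vartheta N/r$. So $e$ takes at most $\exp(o_\vartheta(1)N)$ values, where $o_\vartheta(1)\to0$ as $\vartheta\to0$. Restrict $S$ to the most likely value of $e$, and translate this set by $\Delta(e)$. Since $|\rho|<1$, $|J|\le Ln$ and $|\Delta(e)|=O(\vartheta n)$, the prior density changes by a factor $e^{O(\vartheta N)}$.

By (21), whp $N^{-1}\ln Z\ge F(\kappa+r)-o_\vartheta(1)$. Let $\vartheta\to0$ and then $r\to0$. The function $F$ is continuous by Lemma 2(a) and the implicit function theorem. $\Box$

The volume in [4] is parametrized by the symmetry
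$$\eta(J)=\sum_{i\ne j}J_{ij}J_{ji}\big/|J|^2 .$$
Let $\kappa=0$ and $\alpha<2$. Put $\Psi(\rho)=\alpha\Phi_1-\frac14\ln(1-\rho^2)$, which is differentiable by Lemma 2(a). Define $\eta_\rho$ by $\eta_\rho/(1-\rho\eta_\rho)=2\Psi'(\rho)$.

**Corollary.** Let $|\rho|<1$. Under the prior conditioned on storing $X$, the symmetry $\eta(J)$ tends to $\eta_\rho$ in probability. Let $\Omega_\vartheta$ be the fraction of the sphere $|J|=1$ that stores $X$ and satisfies $|\eta-\eta_\rho|\le\vartheta$. Then, in probability as $n\to\infty$ and then $\vartheta\to0$,
$$n^{-2}\ln\Omega_\vartheta\to\Psi(\rho)+\tfrac12\ln(1-\rho\eta_\rho).$$

*Proof.* With $d=n(n-1)$, the direction of $J$ has density $(1-\rho^2)^{d/4}(1-\rho\eta)^{-d/2}$ with respect to the uniform measure. So $\Psi(\rho)$ is the exponential rate, in $n^2$, of the integral of $(1-\rho\eta)^{-d/2}$ over the directions that store $X$. Apply Markov's inequality to the ratio of the integrands at $\rho'$ and $\rho$, for $\rho'$ slightly above and below $\rho$. It shows that $\eta/(1-\rho\eta)$ concentrates at $2\Psi'(\rho)$. Restricting the integral to $|\eta-\eta_\rho|\le\vartheta$ gives the second claim. $\Box$

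Values of $\eta$ outside the range of $\rho\mapsto\eta_\rho$ are not covered.

## VIII. Numerical examples

First, let $\rho=\kappa=0$. Then (20) gives $\tau=1-q$, and (9) becomes Gardner's formula
$$\alpha\Phi_1=\alpha\,\mathbb E\ln\mathbb P_{z'}\Big(z'\ge\sqrt{\tfrac q{1-q}}\,z\Big)+\frac q{2(1-q)}+\frac12\ln(1-q).$$

Second, we compute the typical symmetry of a fully connected network chosen uniformly among those that store $X$. The function $D$ is even in $\rho$, so only $\sigma$ contributes to $\Psi'(0)$. By stationarity and (3),
$$\eta_0=\alpha\omega^2\frac{d(\chi g(\chi))}{d\chi}=\frac{\alpha^2(1-q)}{\alpha-q^2}\Big(\mathbb E\,\psi\Big(\sqrt{\tfrac q{1-q}}\,z\Big)\Big)^2 .$$
For small loads, $\eta_0\sim2\alpha/\pi$. For $\alpha=1$, quadrature gives $q\approx0.585$ and $\eta_0\approx0.56$. As $\alpha\to2$, we obtain $\eta_0\to2/\pi$. Storage alone thus induces substantial reciprocity, even though the rows of $J$ are conditionally independent given $X$.

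Finally, as a consistency check, we formally let $\alpha\to0$ with $\rho=1$ and $\kappa=0$. Then $\tau=\sigma=1$ and $q=0$, so that
$$\ln2+\Phi_1=\max_\omega\big[\ln\big(2\,\mathbb P(z\le\omega)\big)-\omega^2/2\big]\approx0.1992 .$$
This is the exponent of the expected number of local minima of the Sherrington–Kirkpatrick model [6].

## IX. Conclusion

Gardner's formula extends to fully connected networks with reciprocal couplings. Reciprocity enters through the determinant (5) and through the shift $\sigma\omega$ of the cavity field, which vanishes for independent rows. The resulting equations have a unique solution, and they give both the free energy for smooth convex losses and the volume under hard constraints for $|\rho|<1$.
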